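# Spurious directions in flexible dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flexible dimension reduction selects one transformation for each predictor by maximizing the sum of the first $H$ squared canonical correlations with functions of the response. This paper asks whether its population criterion leaves the predictors alone in a normal linear model, where one linear combination is already sufficient. For $H=1$ it is known to do so. We show that for $H=2$ linear transformations are optimal if and only if an explicit singular value is at most one, provided that no predictor has both a zero coefficient and zero correlation with the response. For every fixed $H\ge3$, deciding whether they are optimal is coNP-hard. When the $p$ predictors are positively equicorrelated and have equal coefficients, we find all optimal transformations. If $H=p$, and the predictor correlation and the multiple correlation are held fixed, the number of fitted directions grows like $\log p$. We also give a lower bound for the estimated dimension that does not need normality, and a modified criterion under which linear transformations are optimal in every nonsingular normal linear model.

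Key words: Canonical correlation; Hermite polynomial; Optimal scoring; Structural dimension.

## 1 Introduction

A method that estimates transformations should recognize data that need none, and normal data are the usual test. The correlation between two jointly normal variables cannot be increased by transforming them, and neither can a multiple correlation (Lancaster 1957). Thus alternating conditional expectations (Breiman & Friedman 1985) passes the test. Koyak (1987) proved the corresponding result for any number of principal components; see also Feizi & Tse (2017) and Guo & Zhang (2022).

The position is different when each direction may use its own transformations. Later directions can then be polynomials in the first, which is the horseshoe effect (Buja 1990, Gifi 1990). Recent identification results for unrestricted nonlinear canonical correlation use a spectral gap to separate the linear directions from such terms (Han et al. 2026). Another safeguard is to make all directions share one transformation per variable, as in van der Burg & de Leeuw (1983). Koyak's theorem shows that this safeguard works for principal components. For more general criteria, de Leeuw (1988) showed that linearizing transformations are stationary, which leaves their optimality open.

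Wang & Zhu (2018) brought shared transformations into sliced inverse regression (Li 1991). Their flexible dimension reduction fits a working number $H$ of directions, and then estimates the structural dimension from the fitted canonical correlations. Their theory assumes that every candidate transformation has a linear regression on the sufficient predictors. They note that this is restrictive, and leave the general case open. The assumption already fails for quadratic transformations in a normal linear model. We therefore ask when linear transformations are optimal in that model, and what is estimated when they are not.

The answer depends on $H$. For $H=2$, under a mild nondegeneracy condition, one singular value decides global optimality (Theorem 2.1). For larger $H$ the same quantity gives a necessary condition and a sufficient condition, but the exact decision is coNP-hard (Theorem 2.3). Hardness is known for multiset canonical correlation with a general covariance matrix (Rupnik et al. 2013). Here the data are normal, and the question is only whether the true model is optimal. For positively equicorrelated predictors with equal coefficients we solve the problem for every $H$ (Theorem 2.2). With ten predictors, correlation 0.5, squared multiple correlation 0.8 and $H\ge 3$, the optimum has three directions, although the regression has one.

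All results concern the unpenalized criterion, and not the iterates of a particular algorithm. Proofs are in the Appendix.

## 2 Methodology

### 2.1 The population criterion

Let $Z=(Z_1,\ldots,Z_p)^\top$ and $W$ have a nonsingular joint normal distribution with standard margins, where $p\ge2$. Put $R=\mathrm{cov}(Z)$ and $\rho=\mathrm{cov}(Z,W)\ne0$. Then

$$W=\beta^\top Z+\varepsilon,\qquad \beta=R^{-1}\rho,\qquad \tau=\rho^\top\beta\in(0,1), \tag{2.1}$$

with $\varepsilon$ independent of $Z$. The observed $X_j$ and $Y$ may be any strictly increasing functions of $Z_j$ and $W$. The structural dimension is one, and $\tau$ is the squared multiple correlation. Model (2.1) is assumed unless we say otherwise.

A transformation is a vector $f=\{f_1(Z_1),\ldots,f_p(Z_p)\}^\top$ whose components have mean zero and finite positive variance. For $1\le H\le p$, the population form of criterion (2.4) of Wang & Zhu (2018) is

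$$\underset{f,\{\theta_i\},\{b_i\}}{\text{minimize}}\quad\sum_{i=1}^H E\{\theta_i(Y)-b_i^\top f\}^2, \tag{2.2}$$

where the scores $\theta_i$ are centered and orthonormal. Let $r_1^2(f)\ge\cdots\ge r_p^2(f)$ be the eigenvalues of $\mathrm{cov}(f)^{-1}\mathrm{cov}\{E(f\mid Y)\}$. For fixed $f$ the minimum is $H-\Psi_H(f)$, where

$$\Psi_H(f)=r_1^2(f)+\cdots+r_H^2(f).$$

Rescaling the components of $f$ has no effect. The linear choice $f=Z$ has $r_1^2=\tau$ and $r_2=0$. Our question is whether it maximizes $\Psi_H$.

Write $\circ$ for entrywise products and powers, $Q_k=R^{\circ k}$, and $\|u\|_A^2=u^\top Au$. Let $h_k$ be the orthonormal Hermite polynomials. For jointly normal standard variables $\xi$ and $\xi'$, $E\{h_k(\xi)h_l(\xi')\}$ equals $\mathrm{cor}(\xi,\xi')^k$ if $k=l$ and is zero otherwise. Expand $f_j=\sum_{k\ge1}c_{jk}h_k(Z_j)$, and let $C_k=\mathrm{diag}(c_{1k},\ldots,c_{pk})$. Then

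$$M=\mathrm{cov}(f)=\sum_kC_kQ_kC_k,\qquad v_k=\mathrm{cov}\{f,h_k(W)\}=C_k\rho^{\circ k}.$$

The Schur product theorem gives $Q_k\succeq\lambda_{\min}(R)I$, so $M$ is nonsingular. The squared multiple correlation of $h_k(W)$ with $f$ is $G_k=v_k^\top M^{-1}v_k$, and

$$\sum_{k\le H}G_k\le\Psi_H(f)\le\sum_{k\ge1}G_k. \tag{2.3}$$

We use the following lemma to make the problem finite-dimensional. Its case $H=1$ is classical.

**Lemma 2.1.** *The criterion $\Psi_H$ has a maximizer whose components are polynomials of degree at most $H$. If $f$ is any maximizer and exactly $m$ of $r_1(f),\ldots,r_H(f)$ are positive, then the first $m$ canonical scores span the same space as $h_1(W),\ldots,h_m(W)$. Moreover, $f_j$ is a polynomial of degree at most $m$ unless its coefficient is zero in all $m$ fitted directions.*

**Remark 2.1.** The conditional mean of $h_2(Z_j)$ given $\beta^\top Z$ is quadratic whenever $\rho_j\ne0$. Hence condition (A1) of Wang & Zhu (2018) fails once these functions are among the candidates, although the ordinary linearity condition holds for $Z$.

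### 2.2 Optimality of linear transformations

If every $\beta_j$ is nonzero, define

$$\kappa=\max_{c\ne0}\frac{\|c\circ\rho^{\circ2}\|_{R^{-1}}}{\|c\circ\beta\|_{Q_2}}.$$

This is the largest singular value of $R^{-1/2}\mathrm{diag}(\rho_j^2/\beta_j)(R\circ R)^{-1/2}$. If some $\beta_j$ is zero, set $\kappa=\infty$. Local optimality refers to the $L^2$ norm, up to rescaling of the components.

**Theorem 2.1.** *Assume (2.1), that no $j$ has $\beta_j=\rho_j=0$, and that $2\le H\le p$.*

*(a) If $\kappa>1$, then $Z$ is not a local maximizer of $\Psi_H$, and every global maximizer has $r_2>0$.*

*(b) If $\kappa<1$, then $Z$ is a strict local maximizer.*

*(c) If $\kappa^2(1+\tau+\cdots+\tau^{H-2})\le1$, then $Z$ is a global maximizer.*

*In particular, $Z$ maximizes $\Psi_2$ if and only if $\kappa\le1$.*

The ratio defining $\kappa$ compares the gain in a second direction with the loss in the first when the predictors are bent slightly. Although the problem is not convex, this infinitesimal comparison settles the global question for $H=2$.

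**Remark 2.2.** Taking $c$ to be a coordinate vector shows that optimality requires

$$\beta_j^2\ge\rho_j^4\,(R^{-1})_{jj},\qquad j=1,\ldots,p.$$

Thus a single inactive predictor that is correlated with the response is enough to create a second direction. For independent predictors with nonzero coefficients, in contrast, $\kappa=\max_j|\rho_j|<1$.

### 2.3 An exact solution

Suppose that

$$\mathrm{cor}(Z_i,Z_j)=\alpha\in(0,1)\quad(i\ne j),\qquad \rho_1=\cdots=\rho_p=\gamma>0. \tag{2.4}$$

Then $\tau=p\gamma^2/\{1+(p-1)\alpha\}$. Since $R$ and $Q_2$ have common eigenvectors,

$$\kappa^2=\frac{\tau\{1+(p-1)\alpha\}^3}{p(1-\alpha)^2(1+\alpha)}.$$

Define $p_1=0$ and

$$p_k=\sum_{l=1}^{k-1}\alpha^{-l}\left[\gamma^{l-k}\{(1-\alpha^l)(1-\alpha^k)\}^{1/2}-(1-\alpha^l)\right],\qquad k\ge2.$$

**Theorem 2.2.** *Under (2.1) and (2.4), for $1\le H\le p$,*

$$\max_f\Psi_H(f)=\max\left\{\sum_{k=1}^H\frac{a_k\gamma^{2k}}{1+(a_k-1)\alpha^k}:\ a_k\ge0,\ \sum_ka_k=p\right\}. \tag{2.5}$$

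*The right side has the unique solution*

$$a_k=\alpha^{-k}\left\{\nu^{-1}\gamma^k(1-\alpha^k)^{1/2}-(1-\alpha^k)\right\}_+, \tag{2.6}$$

*with $\nu>0$ determined by $\sum_ka_k=p$. Up to rescaling, the maximizers of $\Psi_H$ are exactly*

$$f_j=\sum_{k=1}^Hu_{jk}(1-\alpha^k)^{-1/2}h_k(Z_j),$$

*where $U=(u_{jk})$ has rows of unit length and $U^\top U=\mathrm{diag}(a_k)$. Their nonzero squared canonical correlations are the nonzero summands in (2.5), and the number of these is*

$$m=\max\{k\le H:p_k<p\}.$$

*If $H=p\to\infty$ with $\alpha$ and $\tau$ fixed, then*

$$m\sim\frac{\log p}{-\log\min\{\alpha,(\alpha\tau)^{1/2}\}}.$$

*If also $\tau>\alpha$, then $p^{-1}\sum_j\mathrm{cor}^2(f_j,Z_j)\to0$, uniformly over the maximizers.*

The criterion behaves as if it assigned $a_k$ of the predictors to the task of predicting $h_k(W)$. The returns on each task diminish, so redundant predictors are moved to higher degrees. In the last case of the theorem, the optimal transformations become, on average, uncorrelated with the correct ones.

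**Remark 2.3.** A direct calculation shows that $p\le p_2$ is equivalent to $\kappa\le1$. Under (2.4), therefore, the threshold $\kappa=1$ is exact for every $H\ge2$. For fixed $\tau$ and large $p$, it is crossed at $\alpha\sim\tau^{-1/3}p^{-2/3}$, so weak correlation is enough.

### 2.4 Three or more directions

For general $R$ and $H\ge3$, the linear solution can be a strict local maximizer without being a global one; see Example 3.2. Unless P equals NP, no condition that can be checked in polynomial time closes the gap between parts (a) and (c) of Theorem 2.1.

**Theorem 2.3.** *Fix $H\ge3$. Given a rational positive definite covariance matrix for jointly normal $(X,Y)$, it is coNP-hard to decide whether linear transformations maximize $\Psi_H$. This remains true when all regression coefficients are nonzero.*

### 2.5 The estimated dimension

Extra directions are not peculiar to normal data. For the next result, let $(X,Y)$ have any distribution. Restrict $f_j$ to a space $\mathcal V_j$ and the scores to a space $\mathcal T$. These are finite-dimensional spaces of centered, square-integrable functions of $X_j$ and $Y$, with $\dim\mathcal T\ge H$. The $r_i(f)$ now denote the canonical correlations between $f$ and $\mathcal T$. Let $\sigma_{jk}$ be the $k$-th canonical correlation between $\mathcal V_j$ and $\mathcal T$, taken as zero if there are fewer than $k$.

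**Proposition 2.1.** *Suppose that $\mathrm{var}(\sum_jg_j)\ge\lambda\sum_j\mathrm{var}(g_j)$ for some $\lambda>0$ and all $g_j\in\mathcal V_j$. If $2\le k\le H$ and*

$$\sum_{j=1}^p\sigma_{jk}^2>\frac{k-1}{\lambda},$$

*then every maximizer of $\Psi_H$ has $r_k>0$.*

The condition does not involve the structural dimension. Under (2.1), with polynomials of degree at most $H$, one may take $\lambda=\lambda_{\min}(R)$, and $\sigma_{jk}=|\rho_j|^k$.

Now let $\hat f$ maximize the sample criterion over fixed spaces $\mathcal V_j$ and $\mathcal T$, using $n$ independent observations. Let $\hat r_i$ be its sample canonical correlations. The estimator $\hat d$ of Wang & Zhu (2018) maximizes

$$\mathrm{BIC}_d=\frac{\sum_{i\le d}\hat r_i^4}{\sum_{i\le H}\hat r_i^4}-\frac{d(d+1)\log n}{2n},\qquad 1\le d\le H.$$

**Corollary 2.1.** *Let $2\le k\le H$. With probability one, $\hat d\ge k$ for all large $n$ in either of the following cases.*

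*(i) The conditions of Proposition 2.1 hold.*

*(ii) Model (2.1) holds, every unrestricted maximizer has $r_k>0$, and the spaces contain sufficiently close $L^2$ approximations to $h_l(Z_j)$ and $h_l(W)$ for $l\le H$.*

Case (ii) allows splines and slice indicators with sufficiently fine knots and slices. It applies with $k=2$ in Theorem 2.1(a), and with $k=m\ge2$ in Theorem 2.2. When either case holds with $k=H$, the estimated structural dimension converges to the working dimension chosen by the user.

### 2.6 A determinant criterion

The function $\Psi_H$ rewards transformations for making the predictors less redundant. Under (2.1), a determinant factor offsets this reward.

**Proposition 2.2.** *Under (2.1), for every $1\le H\le p$, the choice $f=Z$ minimizes*

$$\det\{\mathrm{cor}(f)\}\prod_{i=1}^H\{1-r_i^2(f)\}.$$

*If every $\rho_j$ is nonzero, it is the only minimizer, up to rescaling.*

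Determinants of correlation matrices are familiar objectives in optimal scaling (de Leeuw 1988). We make no claim for this criterion outside (2.1).

## 3 Examples

The numbers in this section are population values computed from the formulas above.

**Example 3.1.** Take (2.4) with $p=10$ and $\alpha=0.5$. Then $\kappa^2\approx44.4\tau$, so for $H\ge2$ linear transformations are optimal only up to $\tau\approx0.0225$. At $\tau=0.8$ we have $(p_2,p_3,p_4)\approx(0.85,3.89,12.24)$. Hence $m=3$ for every $H\ge3$, with the following solution.

| $k$ | 1 | 2 | 3 |
|---|---|---|---|
| Allocation $a_k$ | 3.24 | 3.89 | 2.87 |
| $r_k^2$ at the optimum | 0.672 | 0.437 | 0.198 |
| $r_k^2$ at $f=Z$ | 0.800 | 0 | 0 |

The optimum weakens the true direction in order to create two others. If these correlations are inserted into the BIC formula at $n=400$, it selects $d=3$.

**Example 3.2.** Let $\xi_1,\ldots,\xi_4$ be independent standard normal variables, and put

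$$X_1=\xi_1,\qquad X_2=\xi_1+0.1\xi_2,\qquad X_3=\xi_1-0.1\xi_2+\delta\xi_3,$$

$$Y=0.5^{1/2}\xi_1+0.3^{1/2}\xi_3+0.2^{1/2}\xi_4.$$

Then $\tau=0.8$ and $\delta\xi_3=X_2+X_3-2X_1$. As $\delta\to0$, we have $\delta^2R^{-1}\to ee^\top$ and $\delta\beta\to0.3^{1/2}e$, where $e=(-2,1.01^{1/2},1.01^{1/2})^\top$. The limit of $Q_2$ is nonsingular, and $\rho^{\circ2}$ tends to half its first column. It follows that $\kappa^2\to0.25/0.3<1$.

However, $f=\{h_1(Z_1),h_2(Z_2),h_3(Z_3)\}^\top$ gives $\Psi_3=\rho_1^2+\rho_2^4+\rho_3^6$, whose limit exceeds $0.86$. For small $\delta$, the linear solution is therefore globally optimal when $H=2$, and only locally optimal when $H=3$.

## 4 Appendix

**Proof of Lemma 2.1.** We use the standard tensor representation of Hermite polynomials (Janson 1997). Choose linearly independent unit vectors $z_1,\ldots,z_p,w$ in $\mathcal E=\mathbb R^{p+1}$ whose inner products are the correlations of $(Z,W)$. Identifying $h_k(Z_j)$ with $z_j^{\otimes k}$ and $h_k(W)$ with $w^{\otimes k}$ preserves inner products.

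Take a transformation $f$, orthonormal scores $\theta_1,\ldots,\theta_m$, and coefficient vectors $b_1,\ldots,b_m$. The sum of squared errors is unchanged if the scores and coefficients are rotated together. Choosing $\theta_m,\theta_{m-1},\ldots$ in turn within their span, each subject to $m-1$ linear constraints, we may assume that

$$\theta_i=\sum_{k\ge i}t_{ik}h_k(W).$$

Define a linear map $\mathcal I:\bigoplus_{i\le m}\mathcal E^{\otimes i}\to\bigoplus_{k\ge1}\mathcal E^{\otimes k}$ by

$$\mathcal Ix=\sum_{k\ge i}t_{ik}\,x\otimes w^{\otimes(k-i)},\qquad x\in\mathcal E^{\otimes i}.$$

For $x\in\mathcal E^{\otimes i}$, $y\in\mathcal E^{\otimes l}$ and $i\le l$,

$$\langle\mathcal Ix,\mathcal Iy\rangle=\langle x\otimes w^{\otimes(l-i)},y\rangle\sum_{k\ge l}t_{ik}t_{lk}.$$

The last sum is $E(\theta_i\theta_l)$. Thus $\mathcal I$ is an isometry, and its adjoint $\mathcal I^*$ is a contraction. We have $\mathcal Ih_i(W)=\theta_i$, so $\mathcal I^*\theta_i=h_i(W)$. Also,

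$$\mathcal I^*h_k(Z_j)=\sum_{i\le\min(k,m)}t_{ik}\rho_j^{k-i}h_i(Z_j).$$

Hence $\tilde f_j=\mathcal I^*f_j$ is a polynomial in $Z_j$ of degree at most $m$, and

$$\|h_i(W)-b_i^\top\tilde f\|\le\|\theta_i-b_i^\top f\|. \tag{4.1}$$

A zero component of $\tilde f$ can be replaced by $Z_j$ with coefficient zero. Taking $m=H$ and using compactness proves the first assertion.

Now let $f$ be a maximizer, and apply the construction to its $m$ positive directions. Equality must hold in (4.1). Each residual therefore lies in the range of $\mathcal I$, and so does $b_i^\top f$. For $k>m$, its component $\sum_jb_{ij}c_{jk}z_j^{\otimes k}$ must then have the form $x\otimes w$. Contracting the last factor with the vector dual to $z_j$ in the basis $z_1,\ldots,z_p,w$ gives $b_{ij}c_{jk}=0$.

Finally, the functions $E(b_i^\top f\mid W)$ have degree at most $m$. They span the same $m$-dimensional space as the scores, because the $m$ correlations are positive. □

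**Proof of Theorem 2.1.** For $f_j=Z_j+tc_jh_2(Z_j)$, expanding $M^{-1}$ gives

$$\Psi_H=G_1+G_2=\tau+t^2\left(\|c\circ\rho^{\circ2}\|_{R^{-1}}^2-\|c\circ\beta\|_{Q_2}^2\right)+O(t^4).$$

If $\kappa>1$, the bracket is positive for some $c$. When $\beta_j=0$, take the $j$-th coordinate vector. Since $\max\Psi_1=\tau$ by Lemma 2.1, part (a) follows.

Now suppose that all $\beta_j$ are nonzero, and put $T_k=\mathrm{diag}(\rho_j^k/\beta_j)$. From $\rho\rho^\top\preceq\tau R$ and the Schur product theorem, $\|\rho\circ u\|_{Q_k}^2\le\tau\|u\|_{Q_{k+1}}^2$. Induction and transposition then give, for $k\ge2$,

$$\|T_ku\|_{R^{-1}}^2\le\kappa^2\tau^{k-2}\|u\|_{Q_k}^2,\qquad \|T_ku\|_{Q_k^{-1}}^2\le\kappa^2\tau^{k-2}\|u\|_R^2. \tag{4.2}$$

Consider first the dense set of $f$ for which every component has nonzero linear and nonlinear parts. Rescale so that $C_1=I$. Then $M=R+M_+$, where $M_+=\sum_{k\ge2}C_kQ_kC_k$ is nonsingular. Put $y=M^{-1}\rho$ and $x=\beta-y$. Since $Rx=M_+y$,

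$$\tau-G_1=\beta^\top Rx=\|x\|_R^2+\|y\|_{M_+}^2.$$

For $k\ge2$, write $v_k=C_kT_ky+C_kT_kx$. The Cauchy–Schwarz inequality gives

$$G_k\le\|C_kT_ky\|_{R^{-1}}^2+\|C_kT_kx\|_{M_+^{-1}}^2.$$

Diagonal matrices commute, so by (4.2) the first terms sum to at most $\kappa^2\|y\|_{M_+}^2$. By (2.3),

$$\Psi_H(f)-\tau\le-(1-\kappa^2)\|y\|_{M_+}^2-\|x\|_R^2+\sum_{k\ge2}\|C_kT_kx\|_{M_+^{-1}}^2. \tag{4.3}$$

Since $M_+\succeq C_kQ_kC_k$, we also have, for every $x$,

$$\|C_kT_kx\|_{M_+^{-1}}^2\le\|T_kx\|_{Q_k^{-1}}^2\le\kappa^2\tau^{k-2}\|x\|_R^2. \tag{4.4}$$

Define

$$\mu=\sup\sum_{k=2}^H\|C_kT_kx\|_{M_+^{-1}}^2, \tag{4.5}$$

where the supremum is over $\|x\|_R\le1$ and all diagonal $C_2,\ldots,C_H$ for which $M_+=\sum_{k=2}^HC_kQ_kC_k$ is nonsingular. Taking $C_2=I$ and the other matrices zero shows that $\mu\ge\kappa^2$. Thus (4.3), continuity and Lemma 2.1 show that

$$\mu\le1\quad\Longrightarrow\quad\max\Psi_H=\tau. \tag{4.6}$$

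By (4.4), $\mu\le\kappa^2(1+\cdots+\tau^{H-2})$, which proves (c).

For (b), inequalities (4.3) and (4.4) give

$$\Psi_H(f)-\tau\le-(1-\kappa^2)\|y\|_{M_+}^2+\frac{\kappa^2}{1-\tau}\|x\|_R^2.$$

By continuity this also holds when $M_+$ is singular. As $f\to Z$, we have $M_+\to0$, $y\to\beta$, and

$$\|x\|_R^2=y^\top M_+R^{-1}M_+y=o(\|y\|_{M_+}^2).$$

All entries of $\beta$ are nonzero, so near $Z$ we have $\|y\|_{M_+}>0$ unless $f$ is linear. □

**Proof of Theorem 2.2.** First take polynomials of degree at most $H$. Put $u_{jk}=(1-\alpha^k)^{1/2}c_{jk}$, and scale the rows of $U$ to unit length. Let $S$ and $D$ be diagonal, with entries

$$S_k=\frac{\alpha^k}{1-\alpha^k},\qquad D_k=\left(\frac{\gamma^2}{\alpha}\right)^k.$$

Then $M=I+USU^\top$ and $(v_1,\ldots,v_H)=US^{1/2}D^{1/2}$. Hence $\Psi_H=\varphi(U^\top U)$, where

$$\varphi(P)=\mathrm{trace}\left[D\left\{I-(I+S^{1/2}PS^{1/2})^{-1}\right\}\right]. \tag{4.7}$$

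This has the form of a Bayesian A-optimal design criterion (Chaloner 1984).

For positive definite $A$, $(A^{-1})_{kk}\ge1/A_{kk}$, with equality for all $k$ only if $A$ is diagonal. So on $\{P\succeq0:\mathrm{trace}\,P=p\}$, every maximizer of $\varphi$ is diagonal, and the problem becomes (2.5). The summands there are strictly concave, with derivatives

$$\frac{\gamma^{2k}(1-\alpha^k)}{(1-\alpha^k+\alpha^ka_k)^2}.$$

The Kuhn–Tucker conditions, with multiplier $\nu^2$, give (2.6).

Any $p$ nonnegative numbers with sum $p$ are the eigenvalues of a symmetric matrix with unit diagonal (Horn 1954). Its spectral decomposition supplies a matrix $U$ with unit rows and $U^\top U=\mathrm{diag}(a_k)$. For any such $U$, the nonzero columns are orthogonal eigenvectors of $M$. Thus $(v_k^\top M^{-1}v_l)$ is diagonal, which identifies the canonical correlations. Moreover, the coefficient vector for $h_1(W)$ is a positive multiple of the first column of $U$.

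By Lemma 2.1, any other maximizer would have predictors whose coefficients are zero in all fitted directions. Replace their transformations by $Z_j$. The result is a polynomial maximizer with the same fits, since the fits cannot improve. It has $u_{j1}\ne0$ but a zero $j$-th coefficient for $h_1(W)$, a contradiction. So the list of maximizers is complete.

By (2.6), $a_k>0$ exactly when $\nu<\nu_k=\gamma^k(1-\alpha^k)^{-1/2}$. The $\nu_k$ decrease, and the sum of (2.6) at $\nu=\nu_k$ is $p_k$. This gives the formula for $m$.

Put $\zeta=\min(\alpha,\gamma)$. The $l$-th term of $p_k$ lies between $(1-\alpha)(1-\gamma)\alpha^{-l}\gamma^{l-k}$ and $\alpha^{-l}\gamma^{l-k}$. Using $l=1$ or $l=k-1$ for the lower bound,

$$(1-\alpha)(1-\gamma)\zeta^{1-k}\le p_k\le k\zeta^{-k},\qquad k\ge2.$$

When $H=p\to\infty$, we have $\gamma^2\to\alpha\tau$ and $m=O(\log p)$. Hence $p_m<p\le p_{m+1}$ for large $p$, and the asymptotic formula follows.

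If $\tau>\alpha$, then $\zeta=\alpha$ and $\alpha^{-m}=O(p)$. Since $\nu\ge\nu_{m+1}\ge\gamma^{m+1}$, we have $a_1\le\gamma^{-m}/\alpha$. As $\mathrm{var}(f_j)\ge1$,

$$\frac1p\sum_j\mathrm{cor}^2(f_j,Z_j)\le\frac{a_1}{p(1-\alpha)}=O\{(\alpha/\gamma)^m\}\to0.\qquad\square$$

**Proof of Theorem 2.3.** It is NP-complete to decide whether a simple graph has a cut with at least $\ell$ edges (Garey et al. 1976). Let the graph have adjacency matrix $A$, maximum cut size $\ell^*$, and $N$ vertices, with $1\le\ell\le N^2$. By adding isolated vertices we may assume that $N$ is large. Throughout, $K$ denotes a positive bound that may change from line to line and is at most a power of $N$, with exponent depending only on $H$.

The construction has two parts. Pairs of predictors encode the cut in the best nonlinear fit. Two more predictors then give the linear solution an adjustable advantage.

*Step 1: encoding the cut.* Put $\gamma=N^{-2}$ and $\alpha=1-N^{-3}$, and let $0\le\epsilon\le N^{-5}$. Take $2N$ predictors $Z^0$, each having correlation $\gamma$ with $W$, and with correlation matrix

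$$R_0=I_N\otimes\begin{pmatrix}1&\alpha\\ \alpha&1\end{pmatrix}+\epsilon A\otimes I_2.$$

Then $\lambda_{\min}(R_0)\ge N^{-3}/2$. Each entry of $\beta^0=\gamma R_0^{-1}\mathbf1$ is asymptotic to $\gamma/2$, and $L=\beta^{0\top}Z^0$ has variance $\tau_0\sim N^{-3}$.

Allow only degrees $2,\ldots,H$ in the transformations, and parametrize them by unit rows $u$ as in the preceding proof. Put $F_\epsilon(u)=\sum_{k=2}^HG_k$ and $F^*=\max_uF_\epsilon(u)$. In this step $K$ does not depend on $\epsilon$.

At $\epsilon=0$ the pairs are independent, and

$$F_0=\sum_{i=1}^N\varphi(P_i),\qquad P_i=u_{i+}u_{i+}^\top+u_{i-}u_{i-}^\top.$$

Here $u_{i\pm}$ are the two rows of pair $i$, and $\varphi$ is (4.7) restricted to degrees $2,\ldots,H$. Formula (2.6), with total allocation two, gives $\nu\sim2^{-1/2}N^{-11/2}$. The maximizer of $\varphi$ over positive semidefinite matrices of trace two is therefore

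$$P^*=\mathrm{diag}(a_2,a_3,0,\ldots,0),\qquad a_3\sim6^{1/2}N^{-2},\quad a_2=2-a_3.$$

It is attained by

$$u_{i\pm}=\{(a_2/2)^{1/2},\ \pm s_i(a_3/2)^{1/2},\ 0,\ldots,0\}^\top,\qquad s_i\in\{-1,1\}.$$

Let $\mathcal S$ consist of these points and their row sign changes, which do not affect the criterion. We claim that

$$F_0(u)\le N\varphi(P^*)-\mathrm{dist}(u,\mathcal S)^2/K. \tag{4.8}$$

Put $B=(I+S^{1/2}PS^{1/2})^{-1}$ and $J=S^{1/2}\dot PS^{1/2}$. The second derivative of $\varphi$ in the symmetric direction $\dot P$ is

$$-2\|B^{1/2}JBD^{1/2}\|_F^2\le-\|\dot P\|_F^2/K.$$

Hence $\varphi(P^*)-\varphi(P_i)\ge\|P_i-P^*\|_F^2/K$. The vectors $2^{-1/2}(u_{i+}\pm u_{i-})$ are orthogonal and give the spectral decomposition of $P_i$. The numbers $a_2,a_3,0$ are separated by at least $1/K$. The usual perturbation bounds for simple eigenvalues and their eigenvectors (Davis & Kahan 1970) therefore place $(u_{i+},u_{i-})$ within $K\|P_i-P^*\|_F$ of an optimal pair. This proves (4.8).

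The edges add $\epsilon^kA\otimes I_2$ to $Q_k$. Let $M_0$ be the value of $M$ at $\epsilon=0$, and let $y_k=M_0^{-1}v_k$. Expanding the inverse gives, uniformly in $u$,

$$F_\epsilon=F_0-\epsilon^2\Delta+O(K\epsilon^3),\qquad \Delta(u)=\sum_ky_k^\top C_2(A\otimes I_2)C_2y_k.$$

The function $\Delta$ has Lipschitz constant at most $K$. Since $-t^2/K+K\epsilon^2t\le K^3\epsilon^4$, inequality (4.8) yields

$$F^*=N\varphi(P^*)-\epsilon^2\min_{\mathcal S}\Delta+O(K\epsilon^3).$$

At the point with signs $s$, the $i$-th blocks of $y_2$ and $y_3$ are fixed multiples of $(1,1)^\top$ and $s_i(1,-1)^\top$. Substitution gives

$$\Delta=w_2\mathbf1^\top A\mathbf1+w_3s^\top As,\qquad w_k=\frac{a_2}{2(1-\alpha^2)}\,\frac{D_kS_ka_k}{(1+S_ka_k)^2}\ge\frac1K.$$

Now $s^\top As$ equals $\mathbf1^\top A\mathbf1$ minus four times the size of the cut $s$. Therefore

$$F^*=\bar F+4w_3\epsilon^2\ell^*+O(K\epsilon^3),\qquad \bar F=N\varphi(P^*)-\epsilon^2(w_2+w_3)\mathbf1^\top A\mathbf1.$$

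Take $\epsilon$ to be a sufficiently small negative integer power of $N$. Compute a rational $\omega>0$ whose square is within $w_3\epsilon^2/2$ of $\bar F+4w_3\epsilon^2(\ell-1/2)$. This takes polynomial time, because the quantities involved are explicit expressions in rational numbers and square roots. Then $\omega^2\sim N^{-7}$, and

$$\ell^*\ge\ell\ \Longrightarrow\ F^*>\omega^2,\qquad \ell^*<\ell\ \Longrightarrow\ F^*\le\omega^2-w_3\epsilon^2. \tag{4.9}$$

*Step 2: two more predictors.* Let $\xi_1,\xi_2,\xi_3$ be independent standard normal variables, independent of $Z^0$. Set

$$W=L+\omega\xi_1+(1-\tau_0-\omega^2)^{1/2}\xi_3,$$

and add the predictors $\xi_2$ and $\xi_2+\eta(L+\delta\xi_1)$. Here $0<\eta<1/2$ and $0<\delta<\omega/2$ are rational, and from now on $K$ does not depend on them. The joint covariance matrix is rational and nonsingular.

Let $Z$ be the standardized vector of all $2N+2$ predictors. Then $\beta^\top Z=L+\omega\xi_1$ and $\tau=\tau_0+\omega^2$. The coefficients of $Z^0$ are $(1-\omega/\delta)\beta^0$, and the two new coefficients have absolute value at least $\omega/(\delta\eta)$. Hence $|\beta_j|\ge1/(K\delta)$ for all $j$.

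Suppose first that $\ell^*\ge\ell$. Keep the new predictors linear, and transform $Z^0$ so as to attain $F^*$. The span of $f$ contains $L+\delta\xi_1$, so

$$G_1\ge\frac{(\tau_0+\omega\delta)^2}{\tau_0+\delta^2}\ge\tau_0.$$

Thus $\max\Psi_H\ge\tau_0+F^*>\tau$, and the linear solution is not optimal.

Suppose next that $\ell^*<\ell$. We bound $\mu$ in (4.5). The last standardized predictor is $\xi_2\cos\psi+\xi\sin\psi$, where $\xi$ is the standardized version of $L+\delta\xi_1$ and $\eta/K\le\sin\psi\le\eta$. For $k\ge2$ and

$$g=t_1h_k(\xi_2)+t_2h_k(\xi_2\cos\psi+\xi\sin\psi),$$

we have

$$\|g\|^2\ge(t_1^2+t_2^2)\sin^2\psi,\qquad \|E(g\mid Z^0,\xi_1,W)\|=|t_2|\sin^k\psi\le\eta\|g\|.$$

Different degrees are orthogonal. So every combination of nonlinear terms in the new predictors has absolute correlation at most $\eta$ with every function of $(Z^0,W)$. Scale the rows so that $\sum_{k=2}^Hc_{jk}^2=1$, which does not change (4.5). The correlation bound and the Cauchy–Schwarz inequality give

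$$M_+\succeq(1-\eta)\min\{\lambda_{\min}(R_0),\sin^2\psi\}I\succeq\frac{\eta^2}{K}I,\qquad \sum_{k=2}^H\|v_k\|_{M_+^{-1}}^2\le\frac{F^*+H\eta^2}{1-\eta}.$$

If $\|x\|_R\le1$, write $x^\top Z=t\xi_1+t'\xi_2+e^\top Z^0$, so that $t^2+t'^2+\|e\|_{R_0}^2\le1$. The vector $x-t\beta/\omega$ is the coefficient vector of $t'\xi_2+(e-t\beta^0/\omega)^\top Z^0$, and so its entries are $O(K)$. Hence $x_j/\beta_j=t/\omega+O(K\delta)$. Since $C_kT_kx=\mathrm{diag}(x_j/\beta_j)v_k$,

$$\mu^{1/2}\le\frac1\omega\left(\frac{F^*+H\eta^2}{1-\eta}\right)^{1/2}+\frac{K\delta}{\eta}.$$

By (4.9), this is at most one when first $\eta$ and then $\delta$ are taken to be sufficiently small negative integer powers of $N$. The linear solution is then optimal by (4.6).

The construction takes polynomial time, and the linear solution is optimal exactly when $\ell^*<\ell$. □

**Proof of Proposition 2.1.** Suppose that a maximizer has only $m<k$ positive correlations. Let $\theta_1,\ldots,\theta_m$ be the corresponding scores and $b_1,\ldots,b_m$ their least squares coefficients, with $\mathrm{var}(f_j)=1$.

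By the Courant–Fischer theorem, there are $g_j\in\mathcal V_j$ and a unit score $\theta\in\mathcal T$, orthogonal to $\theta_1,\ldots,\theta_m$, whose correlation is at least $\sigma_{jk}$. Setting the $j$-th coefficients to zero increases the squared error of the first $m$ fits by $\sum_ib_{ij}^2$. Replacing $f_j$ by $g_j$ and using $\theta$ as a further score then gains at least $\sigma_{jk}^2$. Optimality forces $\sigma_{jk}^2\le\sum_ib_{ij}^2$ for every $j$. Thus

$$\sum_j\sigma_{jk}^2\le\sum_{i\le m}\|b_i\|^2\le\frac1\lambda\sum_{i\le m}\mathrm{var}(b_i^\top f)\le\frac{k-1}\lambda,$$

contrary to the assumption. □

**Proof of Corollary 2.1.** If every maximizer of $\Psi_H$ has $r_k>0$, then $\max\Psi_H>\max\Psi_{k-1}$. Otherwise a maximizer of $\Psi_{k-1}$ would maximize $\Psi_H$ and have $r_k=0$.

In case (i), this gives a positive gap for the restricted problem. In case (ii), it gives one for the unrestricted problem. Restriction cannot raise $\max\Psi_{k-1}$. By Lemma 2.1 and the $L^2$ continuity of (2.2), it lowers $\max\Psi_H$ arbitrarily little when the approximations are close enough. So in both cases the restricted gap is some $g>0$.

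The sample covariance matrices of the basis functions converge almost surely to nonsingular limits. Hence the sample canonical correlations converge uniformly over $f$. Eventually $\sum_{i=k}^H\hat r_i^2\ge g/2$, so that $\hat r_k^2\ge g/(2H)$. For $d<k$ and large $n$,

$$\mathrm{BIC}_k-\mathrm{BIC}_d\ge\frac{\hat r_k^4}{H}-\frac{k(k+1)\log n}{2n}>0.\qquad\square$$

**Proof of Proposition 2.2.** Scale each $f_j$ to unit variance. The criterion is at least

$$\det(M)\prod_{i\le p}(1-r_i^2)=\det\Big(M-\sum_kv_kv_k^\top\Big).$$

Factoring differences of powers entrywise gives $M-\sum_kv_kv_k^\top=(R-\rho\rho^\top)\circ A$, where

$$A=\sum_kC_k\Big\{\sum_{l=0}^{k-1}R^{\circ(k-1-l)}\circ(\rho\rho^\top)^{\circ l}\Big\}C_k\succeq0.$$

Its diagonal entries are $A_{jj}=\sum_kc_{jk}^2\sum_{l=0}^{k-1}\rho_j^{2l}\ge1$. For positive semidefinite $A$ and $B$, the inequality of Oppenheim (1930) states that $\det(B\circ A)\ge\det(B)\prod_jA_{jj}$. The criterion is therefore at least $\det(R-\rho\rho^\top)=(1-\tau)\det(R)$, its value at $Z$. If $\rho_j\ne0$ and $f_j$ is nonlinear, then $A_{jj}>1$ and the inequality is strict. □

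## References

Breiman, L. & Friedman, J. H. (1985), 'Estimating optimal transformations for multiple regression and correlation', *Journal of the American Statistical Association* **80**, 580–598.

Buja, A. (1990), 'Remarks on functional canonical variates, alternating least squares methods and ACE', *The Annals of Statistics* **18**, 1032–1069.

Chaloner, K. (1984), 'Optimal Bayesian experimental design for linear models', *The Annals of Statistics* **12**, 283–300.

Davis, C. & Kahan, W. M. (1970), 'The rotation of eigenvectors by a perturbation. III', *SIAM Journal on Numerical Analysis* **7**, 1–46.

de Leeuw, J. (1988), 'Multivariate analysis with linearizable regressions', *Psychometrika* **53**, 437–454.

Feizi, S. & Tse, D. (2017), 'Maximally correlated principal component analysis', arXiv:1702.05471.

Garey, M. R., Johnson, D. S. & Stockmeyer, L. (1976), 'Some simplified NP-complete graph problems', *Theoretical Computer Science* **1**, 237–267.

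Gifi, A. (1990), *Nonlinear Multivariate Analysis*, Wiley, Chichester.

Guo, Z. & Zhang, C.-H. (2022), 'Extreme eigenvalues of nonlinear correlation matrices with applications to additive models', *Stochastic Processes and their Applications* **150**; arXiv:1904.12897.

Han, Z., Matthes, S. & Shen, H. (2026), 'Provable subspace identification of nonlinear multi-view CCA', arXiv:2602.23785.

Horn, A. (1954), 'Doubly stochastic matrices and the diagonal of a rotation matrix', *American Journal of Mathematics* **76**, 620–630.

Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge.

Koyak, R. A. (1987), 'On measuring internal dependence in a set of random variables', *The Annals of Statistics* **15**, 1215–1228.

Lancaster, H. O. (1957), 'Some properties of the bivariate normal distribution considered in the form of a contingency table', *Biometrika* **44**, 289–292.

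Li, K.-C. (1991), 'Sliced inverse regression for dimension reduction', *Journal of the American Statistical Association* **86**, 316–327.

Oppenheim, A. (1930), 'Inequalities connected with definite Hermitian forms', *Journal of the London Mathematical Society* **5**, 114–119.

Rupnik, J., Skraba, P., Shawe-Taylor, J. & Guettes, S. (2013), 'A comparison of relaxations of multiset canonical correlation analysis and applications', arXiv:1302.0974.

van der Burg, E. & de Leeuw, J. (1983), 'Non-linear canonical correlation', *British Journal of Mathematical and Statistical Psychology* **36**, 54–80.

Wang, T. & Zhu, L. (2018), 'Flexible dimension reduction in regression', *Statistica Sinica* **28**, doi:10.5705/ss.202016.0080.
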